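# Private Online Classification over Data Center Networks: A Regret Threshold at $N^{1/d}$ Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of data centers sees far more users than any single center, but its messages must not expose those users. We determine what this requirement costs in online classification. Suppose that $N$ labeled records, fixed in advance by an adversary, arrive one at a time at $m$ centers, and that the entire transcript must be $(\epsilon,\delta)$-differentially private. Fix $d\ge2$ and $0<\epsilon\le1$, and let $\delta=N^{-3}$. For the hardest class of VC dimension $d$ on at most $(2N^2)^{d+1}$ points, the minimax regret is
$$\sqrt N+\sqrt m\,N^{\frac12-\frac1{2d}}+m$$
up to polylogarithmic factors. For linear classifiers on a grid in $\mathbb R^d$, the same formula holds when $m\le N^{1-1/d}$. For these classifiers, the centralized rate $\tilde O(\sqrt N)$ is attainable exactly when $m=\tilde O(N^{1/d})$. The lower bounds allow arbitrary interaction between arrivals and let each center predict from its own raw records. The algorithm is not computationally efficient.

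## I. Introduction

An online service predicts the response of each user at a nearby data center and then observes the true response. Its regret is the number of mistakes it makes beyond those of the best fixed classifier. Suppose that $N$ records are spread over $m$ centers. One learner holding all records has regret about $\sqrt N$. Centers that never communicate have total regret about $\sqrt{mN}$. If every message must be differentially private, which of these two is closer to the truth?

Li et al. [1] proposed a private distributed algorithm for learning sparse linear predictors online. They aimed at square-root regret and observed that accuracy declines as centers are added. Their analysis concerns convex losses and pure privacy. Its displayed privacy term grows as the $3/2$ power of the horizon, and it comes with no lower bound. The true dependence on the number of centers was left undetermined.

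Privacy without a trusted server has since been studied for convex learning [2], for parametric estimation [3], [4], and for two-party tests of the value of pooling data [5]. Gao et al. [6] obtain federated speed-ups for stochastic and nearly realizable expert problems. They also show that none is possible for general oblivious losses when all clients act simultaneously. With a trusted curator, Li, Wang and Ye [7] use private synthetic data to obtain $\tilde O(\sqrt N)$ regret for each Littlestone class. We know of no earlier result that determines the dependence on $m$ for agnostic classification with halfspaces or general VC classes.

The answer involves $N^{1/2-1/(2d)}$, the discrepancy of $N$ points with respect to halfspaces in $\mathbb R^d$ [8], [9]. Muthukrishnan and Nikolov [10] connected this quantity to private range counting. Related factorization methods characterize non-interactive locally private agnostic learning [11] and handle queries that reach a curator online [12]. Our setting presents three further difficulties.

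First, a center cannot release an accurate error count for every classifier, because one record changes too many counts. Chaining, as in [9], suggests keeping counts for a hierarchy of approximations instead. Here that hierarchy depends on points that are private and have not yet arrived. We grow it online from private synthetic data.

Second, the finest affordable approximation still differs from a classifier on about $N^{1-1/d}$ records, which is too many to ignore. Each center therefore corrects the approximation on its own records. It has only biased private estimates of its past performance to work with. We give a betting argument showing that such estimates suffice.

Third, the noise attached to a classifier changes as the hierarchy grows. We use a small penalty to keep its cost additive.

The paper makes three contributions, all for records fixed in advance and arriving one at a time.

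1. For every class of VC dimension $d$ on a finite domain, every fixed $\epsilon$, and $\delta>0$, we obtain regret $\tilde O(\sqrt N+\sqrt m\,N^{1/2-1/(2d)}+m)$. The hidden logarithms include those of the domain size, the class size and $1/\delta$.
2. For fixed $d\ge2$ and $\delta\le N^{-3}$, we show that each term is necessary up to logarithms, even with arbitrary interaction.
3. For linear classifiers on a grid, under the same conditions and with $\delta=N^{-3}$, we show that $N^{1/d}$ is the number of centers at which the centralized rate is lost.

Section II gives the model and the algorithm. Sections III and IV analyze privacy and regret. Section V proves the lower bounds, and Section VI concludes.

## II. System Model

### A. Communication Graph

There are $N\ge2$ rounds and $m\le N$ centers on a connected graph. An adversary fixes a sequence $(i_t,x_t,y_t)\in[m]\times\mathcal X\times\{\pm1\}$ in advance, where $\mathcal X$ is finite. In round $t$, center $i_t$ sees $x_t$, predicts $\hat y_t\in\{\pm1\}$, and then sees $y_t$.

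**Assumption 1.** The schedule $(i_t)$ is public. Between rounds, the centers may exchange any finite number of messages, which are relayed to all centers. Each message depends only on the sender's records, the sender's coins and earlier messages. The coins of different centers are independent.

Records must arrive one at a time for the question to be meaningful. If all centers predicted simultaneously, giving them identical records would force regret $\Omega(\sqrt{mN})$ even without privacy.

### B. Online Classification

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ with $|\mathcal H|\ge2$.

**Assumption 2.** There are $A,d\ge1$ such that $\mathcal H$ labels any $w\ge1$ points in at most $(Aw)^d$ ways.

By Sauer's lemma, a class of VC dimension $d$ satisfies this with $A=2$. So do affine halfspaces in $\mathbb R^d$ [13]. Halfspaces in $\mathbb R^D$ with at most $s$ nonzero weights satisfy it with $A=2D$ and $d=s$.

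Put $L=\lceil\log_2N\rceil+1$ and $K=1+\log_2|\mathcal H|$. The notation $\tilde O$ hides a fixed power of $\log(2N|\mathcal X||\mathcal H|/(\epsilon\delta))$.

Each center numbers its own records $1,2,\dots$. A *block* consists of those numbered $a2^\ell+1,\dots,(a+1)2^\ell$, where $0\le\ell<L$ and $(a+1)2^\ell\le2^{L-1}$. We identify a block with its set of rounds. Every record lies in $L$ blocks, and at most $2N$ blocks are ever completed. Any run of consecutive records of one center is a disjoint union of at most $2L$ completed blocks. An initial run needs at most $L$.

### C. Differential Privacy

**Definition 1.** A protocol is $(\epsilon,\delta)$-private if, for every schedule and any two sequences differing in one record $(x_t,y_t)$, the transcripts $\Pi,\Pi'$ of all messages satisfy
$$\Pr[\Pi\in E]\le e^\epsilon\Pr[\Pi'\in E]+\delta\quad\text{for every event }E.$$

Predictions are not part of the transcript. As in [1], a center may base them on its own raw records. Our algorithm does not use this freedom, and our lower bounds allow it. In Sections II–IV, $0<\epsilon\le1$ and $0<\delta<1$.

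For a query $F$ and a dataset $S$, write $F(S)=\sum_{z\in S}F(z)$. We use the following theorem of Ghazi et al. [14, Theorem 3.1]. Let $\mathcal F$ be a family of Boolean queries on a finite domain $\mathcal Z$, let $|S|\le N$, and let $0<\theta<1/2$. There is an $(\epsilon,\delta)$-private algorithm that, with probability $1-\beta$, outputs a histogram $\hat S$ satisfying
$$|F(\hat S)-F(S)|\le\theta F(S)+\Delta/\theta\qquad(F\in\mathcal F).\tag{1}$$
Here $\Delta\ge1$ is $1/\epsilon$ times a polynomial in the logarithms of $N$, $|\mathcal Z|$, $|\mathcal F|$, $1/\beta$, $1/\delta$, $1/\epsilon$ and $1/\theta$.

**Lemma 1.** There is $\sigma\ge1$ with $\sigma^2=\tilde O(1/\epsilon)$ for which the following holds. Given a block $I$ and at most $4L^2|\mathcal H|$ queries $F:I\times\mathcal X\times\{\pm1\}\to[0,1]$, an $(\epsilon/2L,\delta/2L)$-private algorithm maps $S=\{(t,x_t,y_t):t\in I\}$ to a dataset $S'$ of the same size. With probability at least $1-N^{-2}$, every query satisfies
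$$|F(S')-F(S)|\le\sigma\sqrt{\min\{F(S),F(S')\}}+\sigma^2.\tag{2}$$

*Proof.* Apply (1) to all level sets of the queries, once for each $\theta=2^{-2},\dots,2^{-L-1}$. Divide the privacy and failure budgets equally, and let $\Delta$ be a common bound for all runs and blocks. Output any dataset $S'$ of size $|I|$ that satisfies all these inequalities in place of $S$, or an arbitrary dataset if none does. When the runs succeed, $S$ itself qualifies.

Integrating over level sets gives
$$|F(S')-F(S)|\le\theta(F(S)+F(S'))+2\Delta/\theta.$$
With $\mu=\min\{F(S),F(S')\}$, the difference is therefore at most $\frac83(\theta\mu+\Delta/\theta)$. The best available $\theta$ makes this at most $8\sqrt{\Delta\mu}+22\Delta$. Take $\sigma=8\sqrt\Delta$. ∎

We call $S'$ the *copy* of the block.

### D. Private Distributed Online Learning Algorithm

Set
$$\Lambda=4\ln(L^2N^2|\mathcal H|),\qquad B=7AL\Lambda,$$
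$$k=\left\lceil\max\{36Lm\sigma^2,\ BN(\epsilon N)^{-1/d}\}\right\rceil,\qquad\Theta=6KL\epsilon k,\qquad\zeta=\sigma\sqrt{m/k}.$$
Then $\zeta\le1$ and
$$B^d(N/k)^{d-1}\le\epsilon k.\tag{3}$$
Let $J=\max\{0,\lceil\log_2(N/k)\rceil\}$ and $\kappa_j=2^{J-j}k$ for $0\le j\le J$. Thus $J<L$, $\kappa_0\ge N$ and $\kappa_J=k$.

**Surrogates.** For each *stage* $r\in[L]$ and *scale* $j\in\{0,\dots,J\}$, the network keeps a public set $W^{r,j}\subseteq\mathcal X$, initially empty. Two hypotheses lie in the same *cell* if they agree on $W^{r,j}$. Let $g_t^{r,j}(h,x)$ be the majority vote at $x$ of the cell containing $h$ in round $t$, with ties resolved as $+1$. We will have $W^{r,j-1}\subseteq W^{r,j}$, so each scale refines the previous one.

The *degree* of $(t,x)$ at stage $r$ is
$$\sum_{j=1}^J\#\{\text{cells of }(r,j)\text{ on which }g_t^{r,j}(\cdot,x)\ne g_t^{r,j-1}(\cdot,x)\}.$$
Every pair $(t,x)$ *reaches* stage 1. A pair that reaches stage $r$ *stops* there if its degree is at most $\Theta$, and otherwise reaches stage $r+1$. The surrogate for $h$ is $g_t(h,x)=g_t^{r,J}(h,x)$ if $(t,x)$ stops at stage $r$. If it stops at none of the $L$ stages, set $g_t(h,x)=1$.

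After a copy is broadcast, each of its records receives an independent public mark, uniform on $[0,1]$. A record $(\tau,x,y)$ of the copy is *eligible* for stage $r$ if $(\tau,x)$ reaches stage $r$ and at least $3\sigma^2$ records of that copy do so. For $j\ge1$, an eligible record with mark at most $\Lambda/\kappa_j$ is *selected* for $(r,j)$, and its point $x$ is added to $W^{r,j}$.

**Corrections.** Given positive public weights $w_t(h)$, let $f_t(h,x)$ be the $w_t$-weighted average of $h'(x)$ over those $h'$ with $g_t(h',x)=g_t(h,x)$. It depends on $h$ only through $g_t(h,x)$, so
$$f_t(h,x)=a'_t(x)+a_t(x)g_t(h,x),\qquad|a_t(x)|\le1.\tag{4}$$
Define the score
$$u_t(h,x,y)=\tfrac16\Big[y\big(h(x)-f_t(h,x)\big)+\zeta\big(|h(x)-f_t(h,x)|-4\cdot\mathbf 1[g_t(h,x)\ne h(x)]\big)\Big],$$
which lies in $[-1,1]$. For a completed block $I$ and a hypothesis $h$, let $U_I$ and $V_I$ be the sums of $u_t$ and $|u_t|$ over its records. Let $\hat U_I$ and $\hat V_I$ be the corresponding sums over its copy.

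The weights come from a family of bettors. Put
$$Q=2^LL|\mathcal H|,\qquad\Gamma=252L\sigma\ln Q,\qquad\rho=28\sigma\Gamma.$$
Each center has one bettor for every block $I$, hypothesis $h$ and rate $\lambda\in\{2^{-a}/(L\rho):0\le a<L\}$. For $|I|=2^\ell$, define
$$\hat\varphi_I=\lambda\hat U_I-\lambda^2(\ell+1)\rho\hat V_I-4\lambda\big(\sigma\sqrt{\hat V_I}+\sigma^2\big).$$
A bettor stakes only during its block. If $|I|=1$, it stakes $\lambda$. Otherwise, let $I_1,I_2$ be the halves of $I$, and consider their bettors with the same $h$ and $\lambda$. During $I_1$, it stakes what the bettor of $I_1$ stakes. During $I_2$, it stakes $e^{\hat\varphi_{I_1}}$ times what the bettor of $I_2$ stakes.

The weight $w_t(h)$ is the total stake on $h$ in round $t$ among the bettors of center $i_t$.

**Queries.** Each copy is made for the following functions of $(\tau,x,y)$, for all $r,j,h$:

- the indicator that $(\tau,x)$ reaches stage $r$;
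- that indicator multiplied by $\mathbf 1[g_\tau^{r,j}(h,x)\ne h(x)]$;
- the positive and negative parts of $u_\tau(h,x,y)$.

These functions are determined by earlier copies and marks.

**Counters.** For $j\ge1$, we follow the cells of $(r,j)$ through time. When a cell splits, one largest part continues its *track*, and every other part starts a new track. A hypothesis changes track only when its cell at least halves. It therefore belongs to at most $L^2K$ tracks over all stages and scales.

If $(t,x_t)$ stops at stage $r$ and $c$ is a track of $(r,j)$, put
$$z_t(c)=y_ta_t(x_t)\big(g_t^{r,j}(h,x_t)-g_t^{r,j-1}(h,x_t)\big),$$
where $h$ is any current member of $c$. Put $z_t(c)=0$ in all other cases.

Center $i$ draws independent centered Gaussians $\xi^i_{c,\ell,a}$ of variance $v_0=128L\Theta\ln(2.5/\delta)/\epsilon^2$. Its counter for track $c$ at time $s$ is
$$C_c^i(s)=\sum_{t\le s:\ i_t=i}z_t(c)+\sum_{\ell=0}^{L-1}\xi^i_{c,\ell,\lfloor s/2^\ell\rfloor}.\tag{5}$$
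This is a form of the binary counter of [15]. The use of stationary noise in online learning follows [16].

Let $\tau_t(c,h)$ be the smaller of $t-1$ and the last round in which $h$ belongs to $c$. Put $v=mv_0$ and $\eta=\sqrt{2\ln|\mathcal H|/(N+3L^3Kv)}$. With sums over the tracks to which $h$ has belonged by round $t$, define
$$\nu_t(h)=\sum_c\Big(L+2\,\#\big\{\ell<L:\lfloor\tau_t(c,h)/2^\ell\rfloor\ne\lfloor(t-1)/2^\ell\rfloor\big\}\Big),$$
$$Y_t(h)=\sum_c\sum_iC_c^i(\tau_t(c,h))-\tfrac12\eta v\,\nu_t(h).$$
The penalty $\nu_t(h)$ is nondecreasing in $t$ and at most $3L^3K$.

**Algorithm 1.** In each round $t=1,\dots,N$:

1. Every center $i$ broadcasts $C_c^i(t-1)$ for every current track $c$.
2. Center $i_t$ draws $h$ with probability $p_t(h)\propto e^{\eta Y_t(h)}$.
3. It receives $x_t$ and predicts a random sign with mean $f_t(h,x_t)$.
4. It receives $y_t$. For every block just completed, it broadcasts a copy and then its marks.
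5. All centers update the cells, tracks and stakes.

## III. Privacy Analysis

### A. Adding Noise

The degree threshold bounds the influence of every possible record, whether or not the copies are accurate.

**Lemma 2.** Fix all copies and marks. Then the counter messages are $(\epsilon/2,\delta/2)$-private.

*Proof.* The cells, tracks and functions $a_t$ are now fixed, so changing record $t$ changes only $z_t$. This vector has at most $\Theta$ nonzero entries, each in $[-2,2]$. It therefore changes by a vector of squared norm at most $16\Theta$.

This change is added to the counters (5) of center $i_t$ at all times $s\ge t$. The interval $[t,2^{L-1})$ is a disjoint union of at most $L$ intervals $[a2^\ell,(a+1)2^\ell)$. The same messages result if we instead shift the Gaussians indexed by these intervals. That shift has squared norm at most $16L\Theta$.

The Gaussian mechanism [17, Theorem A.1] is $(\epsilon',\delta')$-private for $\epsilon'<1$ when its variance is $2\ln(1.25/\delta')/\epsilon'^2$ times the squared shift. This is our choice of $v_0$. ∎

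### B. Guaranteeing $(\epsilon,\delta)$-Differential Privacy

**Theorem 1.** Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-private.

*Proof.* The copies and marks do not depend on the counter messages, so we may generate them first. A record is an input to at most $L$ copies, which are determined by the schedule. Everything else in this part depends on that record only through earlier outputs. By Lemma 1 and adaptive composition, this part is $(\epsilon/2,\delta/2)$-private. Compose it with Lemma 2. ∎

The rule used for prediction is computed from the transcript and fresh coins, so it may also be published.

## IV. Utility Analysis

**Definition 2.** The regret of a protocol is the maximum, over all sequences, of
$$\mathbb E\sum_{t=1}^N\mathbf 1[\hat y_t\ne y_t]-\min_{h\in\mathcal H}\sum_{t=1}^N\mathbf 1[h(x_t)\ne y_t].$$

Fix a sequence. Let $\mathcal E$ be the event that the following three statements hold.

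- (E1) Every copy satisfies (2).
- (E2) For all $h$, $r$, $j\ge1$ and $s\in[N]$, consider, in order of publication, the records $(\tau,x,y)$ that are eligible for $r$ and satisfy $\tau\ge s$ and $g_\tau^{r,j}(h,x)\ne h(x)$. If there are at least $\lceil\kappa_j/4\rceil$ of them, one of the first $\lceil\kappa_j/4\rceil$ is selected for $(r,j)$.
- (E3) For all $r$ and $j\ge1$, the number of selected records is at most $\Lambda$ plus $2\Lambda/\kappa_j$ times the number of eligible records.

Whether a record is counted in (E2) or (E3) is decided before its mark is drawn. Each instance of (E2) thus fails with probability at most $e^{-\Lambda/4}$. Each instance of (E3) fails with probability at most $e^{-\Lambda}$, because
$$\exp\big(\#\text{selected}-2(\Lambda/\kappa_j)\,\#\text{eligible}\big)$$
is a supermartingale. A union bound gives $\Pr[\mathcal E^c]\le4/N$.

We first bound the errors of the surrogates, using the halving argument of [18] at every scale.

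**Lemma 3.** On $\mathcal E$, every $h$ satisfies $\#\{t:g_t(h,x_t)\ne h(x_t)\}\le LKk$.

*Proof.* Call round $t$ an *$(r,j)$-error* for $h$ if $(t,x_t)$ reaches stage $r$ and $g_t^{r,j}(h,x_t)\ne h(x_t)$. We claim that
$$h\text{ has at most }K\kappa_j\text{ such errors.}\tag{6}$$
For $j=0$, this follows from $\kappa_0\ge N$.

Let $j\ge1$, and suppose that the rounds $[s,t]$ contain $\kappa_j$ errors. Split these rounds into at most $2Lm$ completed blocks. If a block contains $e$ errors, then by (2) its copy contains at least $e/2-3\sigma^2/2$. These are all eligible unless fewer than $3\sigma^2$ records of the copy reach stage $r$. The copies therefore contain at least
$$\kappa_j/2-9Lm\sigma^2\ge\kappa_j/4$$
eligible errors.

By (E2), a point $x$ with $g_\tau^{r,j}(h,x)\ne h(x)$ for some $\tau\in[s,t]$ enters $W^{r,j}$ by the end of round $t$. At most half of the round-$\tau$ cell of $h$ agrees with $h$ at $x$. So the cell of $h$ at least halves between rounds $s$ and $t+1$. This can happen at most $\log_2|\mathcal H|$ times, which proves (6).

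Next, let $N_r$ be the number of true records that reach stage $r$. We show that $N_{r+1}\le N_r/2$. If $J=0$, all degrees vanish, so assume $J\ge1$ and hence $k<N$.

Suppose that $S'\ge3\sigma^2$ records of a copy reach stage $r$, while $S$ records of its block do. Then (2) gives $S'\le3S/2+3\sigma^2/2$, so $S'\le3S$. There are thus at most $3LN_r$ eligible records in all.

Put $b_j=\max\{1,N_r/\kappa_j\}\le N/k$. By (E3), $|W^{r,j}|\le7L\Lambda b_j$. By Assumption 2, there are finally at most $(Bb_j)^d$ cells of $(r,j)$. Choose one representative from each final cell. Every earlier cell contains a representative.

A cell contributes to the degree only when its representative has an error at scale $j$ or $j-1$. By (6), each representative accounts for at most $\min\{N_r,3K\kappa_j\}\le3KN_r/b_j$ contributions. The total degree of the $N_r$ records is therefore at most
$$\sum_{j=1}^J3KB^db_j^{d-1}N_r\le3KL\epsilon kN_r=\Theta N_r/2,$$
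where we used (3). At most half of them have degree above $\Theta$.

It follows that $N_{L+1}\le N/2^L<1$, so every true record stops at some stage. Sum (6), with $j=J$, over the $L$ stages. ∎

The next lemma shows that the corrections recover what the surrogates lose. Averaging within groups so that the bettors cannot gain in total is a device from learning with specialists [19]. The new point is that the stakes may be computed from estimates with adversarial errors.

**Lemma 4.** On $\mathcal E$, every completed block and every $h$ satisfy $U_I\le\Gamma\sqrt{V_I}$. Consequently,
$$\sum_{t=1}^Ny_t\big(h(x_t)-f_t(h,x_t)\big)\le6\zeta LKk+3Lm\Gamma^2/\zeta.\tag{7}$$

*Proof.* Fix a center. Give each of its at most $Q$ bettors initial wealth 1. In round $t$, a bettor on $h$ gains its stake times $u_t(h,x_t,y_t)$.

*The total wealth never increases.* Consider the hypotheses sharing one value of $g_t(h,x)$. Let $\theta$ be the weighted fraction of them for which $h(x)$ differs from that value. Within this group, $h-f_t$ has weighted mean zero, and $|h-f_t|$ has weighted mean $4\theta(1-\theta)\le4\theta$. Hence $\sum_hw_t(h)u_t(h,x,y)\le0$ for all $x,y$.

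*The estimates are conservative.* For $|I|=2^\ell$, put
$$\varphi_I=\lambda U_I-\lambda^2(\ell+1)\rho V_I.$$
Apply (2) to the positive and negative parts of $u_t$. Both $|\hat U_I-U_I|$ and $|\hat V_I-V_I|$ are then at most $2\sigma\sqrt{\min\{V_I,\hat V_I\}}+2\sigma^2$. In particular, $\sqrt{\hat V_I}\le\sqrt{V_I}+2\sigma$. Since $\lambda(\ell+1)\rho\le1$, we obtain
$$0\le\varphi_I-\hat\varphi_I\le8\lambda\big(\sigma\sqrt{V_I}+3\sigma^2\big).\tag{8}$$

*Induction.* We prove the following for all $h$ and $\lambda$, by induction on the center's rounds:

- (a) All wealths are nonnegative after the round.
- (b) The bettor of each block $I$ completed in this round has final wealth $R_I\ge e^{\varphi_I}$.
- (c) Each such block satisfies $U_I\le\Gamma\sqrt{V_I}$.

Within a round, we first prove (a). We then prove (b) and (c) for the completed blocks in order of increasing length.

For (a), a singleton bettor has wealth $1+\lambda u_t\ge0$. During the first half of a longer block, the wealth equals that of the bettor of $I_1$. During the second half, it equals
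$$R_{I_1}+e^{\hat\varphi_{I_1}}(R'-1),\tag{9}$$
where $R'$ is the current wealth of the bettor of $I_2$. We have $R_{I_1}\ge e^{\hat\varphi_{I_1}}$ by (8) and the earlier case of (b). Thus (a) follows by induction on block length.

For singletons, (b) follows from $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For a longer block, use subscripts 1 and 2 for its halves, and write $1-\alpha=e^{\hat\varphi_1-\varphi_1}$. By (9) and convexity,
$$R_I\ge e^{\varphi_1}\big(\alpha+(1-\alpha)e^{\varphi_2}\big)\ge e^{\varphi_1+\varphi_2-\alpha\varphi_2}.$$
Here $0\le\alpha\le\varphi_1-\hat\varphi_1$. By (c) for $I_2$, we also have $\varphi_2\le\lambda\min\{V_2,\Gamma\sqrt{V_2}\}$. Hence (8) gives
$$\alpha\varphi_2\le\lambda^2\big(8\sigma\Gamma\sqrt{V_1V_2}+24\sigma^2V_2\big)\le\lambda^2\rho V_I.$$
Since $\varphi_I=\varphi_1+\varphi_2-\lambda^2\rho V_I$, this proves (b).

For (c), all wealths are nonnegative and their sum is at most $Q$. Therefore $\varphi_I\le\ln Q$, and
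$$U_I\le\frac{\ln Q}\lambda+\lambda L\rho V_I$$
for every available rate. If $V_I>L\rho\ln Q$, some rate lies between $\sqrt{\ln Q/(L\rho V_I)}$ and half that number. This rate gives
$$U_I\le3\sqrt{L\rho V_I\ln Q}=\Gamma\sqrt{V_I}.$$
Otherwise, the same bound follows from $U_I\le V_I$. The induction is complete.

*Proof of (7).* Let $E_I=\sum_{t\in I}|h(x_t)-f_t(h,x_t)|$, and let $D_I$ count the rounds of $I$ in which $g_t(h,x_t)\ne h(x_t)$. Then $3V_I\le E_I+2D_I$, and so
$$\sum_{t\in I}y_t(h-f_t)+\zeta E_I-4\zeta D_I=6U_I\le3\zeta V_I+\frac{3\Gamma^2}\zeta\le\zeta E_I+2\zeta D_I+\frac{3\Gamma^2}\zeta.$$
Thus $\sum_{t\in I}y_t(h-f_t)\le6\zeta D_I+3\Gamma^2/\zeta$. Partition all records into at most $Lm$ completed blocks and apply Lemma 3. ∎

It remains to compete with the corrected hypotheses.

**Lemma 5.** Condition on any copies and marks. For every $h$,
$$\sum_ty_tf_t(h,x_t)-\mathbb E\sum_ty_t\hat y_t\le\sqrt{2(N+3L^3Kv)\ln|\mathcal H|}.$$

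*Proof.* The gains $\gamma_t(h)=y_tf_t(h,x_t)$ and the tracks are now fixed. By (4) and telescoping over scales, $\gamma_t(h)$ is the sum of $z_t(c)$ over the current tracks of $h$, plus a term independent of $h$.

A hypothesis joins a track only when that track starts. Up to a term independent of $h$, which does not affect $p_t$, we may therefore write
$$Y_t=\sum_{s<t}\gamma_s+Z_t-\tfrac12\eta v\nu_t,$$
where $Z_t$ is a centered Gaussian vector.

Put $Z_0=\nu_0=0$ and $b_t=v(\nu_{t+1}-\nu_t)\ge0$. We claim that
$$\operatorname{Var}(Z_{t+1}(h)-Z_{t+1}(h'))-\operatorname{Var}(Z_t(h)-Z_t(h'))\le b_t(h)+b_t(h').\tag{10}$$
Different tracks and different levels $\ell$ contribute independently. A track that has contained exactly one of $h,h'$ contributes $Lv$ from its first round onward. This matches the term $L$ in the penalty.

A track that has contained both contributes $2v$ for every $\ell$ with
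$$\lfloor\tau_t(c,h)/2^\ell\rfloor\ne\lfloor\tau_t(c,h')/2^\ell\rfloor.$$
A new such level arises only when one hypothesis has left the track and the time index of the other moves out of the dyadic interval in which the first one left. At that step, the penalty of the first hypothesis increases by 2. This proves (10).

Let $\Phi(Y)=\eta^{-1}\ln\sum_he^{\eta Y(h)}$. We use the Gaussian interpolation of [20]. Take an independent copy $Z'$ of $Z_{t+1}$ and any fixed vector $\mu$. For $0<\theta<1$, Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\,\Phi\Big(\mu+\sqrt{1-\theta}\,Z_t+\sqrt\theta\,Z'-\tfrac12\theta\eta b_t\Big)
=\mathbb E\Big[\frac\eta4\sum_{h,h'}p(h)p(h')\Delta(h,h')-\frac\eta2\sum_hp(h)b_t(h)\Big].$$
Here $p=\nabla\Phi$ at the indicated point, and $\Delta(h,h')$ is the left side of (10). By (10), the derivative is nonpositive. Hence
$$\mathbb E\Phi(Y_1)\le\frac{\ln|\mathcal H|}\eta,\qquad\mathbb E\Phi(Y_{t+1})\le\mathbb E\Phi(Y_t+\gamma_t).$$

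Hoeffding's lemma gives $\Phi(Y_t+\gamma_t)\le\Phi(Y_t)+\langle p_t,\gamma_t\rangle+\eta/2$. Also,
$$\mathbb E\Phi(Y_N+\gamma_N)\ge\sum_t\gamma_t(h)-\tfrac32\eta vL^3K.$$
Since $\mathbb E[y_t\hat y_t]=\mathbb E\langle p_t,\gamma_t\rangle$, summing bounds the difference in the lemma by
$$\frac{\ln|\mathcal H|}\eta+\frac\eta2(N+3L^3Kv).$$
Substitute the value of $\eta$. ∎

**Theorem 2.** Under Assumptions 1 and 2, for $0<\epsilon\le1$ and $0<\delta<1$, Algorithm 1 has regret at most
$$\sqrt{\frac{N\ln|\mathcal H|}2}+\tilde O\!\left(\sqrt{\frac{AmN}\epsilon}\,(\epsilon N)^{-\frac1{2d}}+\frac m\epsilon\right).$$

*Proof.* The regret against $h$ is $\frac12\mathbb E\sum_ty_t(h(x_t)-\hat y_t)$. Add the bounds of Lemmas 4 and 5 and divide by two. The event $\mathcal E^c$ contributes at most 4.

Because $\Gamma=\tilde O(\sigma)$, the right side of (7) is $\tilde O(\sigma\sqrt{mk})=\tilde O(\sqrt{mk/\epsilon})$. Moreover, $v=\tilde O(mk/\epsilon)$. The regret is therefore at most
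$$\sqrt{N\ln|\mathcal H|/2}+\tilde O\big(\sqrt{mk/\epsilon}\big).$$
Substitute the value of $k$. ∎

The first term is the usual exponential-weights guarantee for one non-private learner, including its constant.

## V. Lower Bounds

We construct many weak patterns, each almost uncorrelated with any fixed statistic. No center can detect the true pattern alone, and private messages reveal too little about it.

Let $P_0$ be a distribution of records in which the label is uniform and independent of the point. Inner products and norms are taken in $L^2(P_0)$. Let $\omega$ be random, and let $P_\omega=(1+\psi_\omega)P_0$ be probability distributions. Suppose that
$$\mathbb E_\omega\langle\psi_\omega,\phi\rangle^2\le\chi\|\phi\|^2\quad\text{for all }\phi\in L^2(P_0).\tag{11}$$
Points may be continuous, provided that the protocol sees them through a fixed map into $\mathcal X$.

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$. Total variation distance is at most $\mathsf H$. The first lemma is a variant of the contraction bounds in [21].

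**Lemma 6.** If $M$ is a $(1,\delta)$-private channel on one record, then
$$\mathbb E_\omega\mathsf H^2(MP_\omega,MP_0)\le4e^2\chi+4\delta.$$

*Proof.* Let $q(o\mid z)$ be the density of $M(z)$ with respect to $MP_0$. Privacy gives $\int(q(o\mid z)-e)_+\,dMP_0\le\delta$. The density of $MP_\omega$ is $1+\alpha_\omega+\alpha'_\omega$, where
$$\alpha_\omega(o)=\langle\psi_\omega,\min\{q(o\mid\cdot),e\}\rangle,\qquad\alpha'_\omega(o)=\langle\psi_\omega,(q(o\mid\cdot)-e)_+\rangle.$$
By (11), $\mathbb E_\omega\alpha_\omega(o)^2\le e^2\chi$. Since $\mathbb E_{P_0}|\psi_\omega|\le2$, we have $\int|\alpha'_\omega|\,dMP_0\le2\delta$. Finally,
$$\big(\sqrt{1+\alpha+\alpha'}-1\big)^2\le\min\{(\alpha+\alpha')^2,|\alpha+\alpha'|\}\le4\alpha^2+2|\alpha'|.\qquad∎$$

**Lemma 7.** Suppose that the following hold for every $\omega$:

- $\|\psi_\omega\|^2\le s^2$;
- $|\mathbb E_{P_\omega}[y\phi(x)]|\le b$ for every $\phi$ with values in $[-1,1]$;
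- for every $j<n$, the ratio $\prod_{l\le j}(1+\psi_\omega(z_l))$ exceeds 2 with probability at most $\tau$ under $P_\omega^j$.

Draw $\omega$, and then draw records independently from $P_\omega$. Suppose that, before round $t$, every center has at most $n$ records and center $i_t$ has $n'$. Then every $(1,\delta)$-private protocol satisfies
$$\mathbb E[y_t\hat y_t]\le\sqrt\chi+2b\sqrt{4n's^2+240mn^2(\chi+\delta+\tau)}.$$

*Proof.* Let the *view* be the transcript before round $t$ together with the earlier records of center $i_t$. For $S\subseteq[m]$, let $\mathcal V_S$ be its law when the centers in $S$ draw from $P_\omega$ and the others draw from $P_0$.

We first recall an inequality of Jayram [22], used for distributed estimation in [23]:
$$\mathsf H^2(\mathcal V_{[m]},\mathcal V_\emptyset)\le4\sum_i\mathsf H^2(\mathcal V_{\{i\}},\mathcal V_\emptyset).\tag{12}$$
Here is its proof. The density of the view is a product of one factor per center, each depending only on that center's distribution. The square roots $e_S$ of these densities therefore satisfy $e_Se_{S'}=e_{S\cup S'}e_\emptyset$ for disjoint $S,S'$. Thus $\|e_S-e_{S'}\|=\|e_{S\cup S'}-e_\emptyset\|$.

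For disjoint sets $S_1,\dots,S_r$,
$$\sum_{a<a'}\|e_{S_a}-e_{S_{a'}}\|^2\le r\sum_a\|e_{S_a}-e_\emptyset\|^2.$$
For even $r$, merging along a uniformly random perfect matching thus multiplies $\sum_a\|e_{S_a}-e_\emptyset\|^2$ by at most $r/(r-1)$ in expectation. Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we obtain (12).

The term $i=i_t$ in (12) is at most $\mathsf H^2(P_\omega^{n'},P_0^{n'})\le n's^2$, by data processing.

For any other center, the view is a $(1,\delta)$-private function of its records. Change their distribution from $P_0$ to $P_\omega$ one record at a time. By the triangle inequality, its term in (12) is at most $n$ times the sum of the squared distances of these steps.

In step $j$, condition on that center's remaining records and use joint convexity. This leaves a private channel on one record, averaged over $j-1$ records from $P_\omega$ and the rest from $P_0$. By the third hypothesis, this average is at most twice the corresponding average under $P_0$ alone, plus $2\tau$. The latter averaging distribution does not depend on $\omega$, so Lemma 6 applies.

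Averaged over $\omega$, each step contributes at most $8e^2\chi+8\delta+2\tau$. Hence
$$\mathbb E_\omega\mathsf H^2(\mathcal V_{[m]},\mathcal V_\emptyset)\le4n's^2+240mn^2(\chi+\delta+\tau).$$

Given the view and $x_t$, the prediction has a mean $\phi(x_t)\in[-1,1]$ that does not depend on $\omega$. Its expected gain is $\langle\psi_\omega,y\phi\rangle\in[-b,b]$. Replacing $\mathcal V_{[m]}$ by $\mathcal V_\emptyset$ changes the expectation by at most $2b\,\mathsf H(\mathcal V_{[m]},\mathcal V_\emptyset)$. Under $\mathcal V_\emptyset$, the function $\phi$ is independent of $\omega$, and (11) bounds the average gain by $\sqrt\chi$. ∎

Let $\mathcal L_{d,N}$ be the class of affine halfspaces on the grid $(N^{-1}\mathbb Z)^d\cap[-1,1]^d$.

**Theorem 3.** Fix $d\ge2$. There are $c_d>0$ and $N_d$ such that the following hold whenever $N\ge N_d$, $m\le N$, $\epsilon\le1$ and $0\le\delta\le N^{-3}$.

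(a) Every $(\epsilon,\delta)$-private protocol for $\mathcal L_{d,N}$ has regret at least
$$c_d\left(\sqrt N+\frac{\min\big\{\sqrt{mN^{1-1/d}},\ (mN^{d-1})^{1/(d+1)}\big\}}{\ln N}\right).$$

(b) For some class of VC dimension $d$ on at most $(2N^2)^{d+1}$ points, every such protocol has regret at least
$$c_d\left(\sqrt N+\frac{\sqrt{mN^{1-1/d}}}{\ln N}+m\right).$$

*Proof.* The term $\sqrt N$ is standard: repeat a point on which two hypotheses differ, with uniformly random labels. For the other terms, deal records to the centers cyclically and put $n=\lceil N/m\rceil$. Constants below depend only on $d$.

*Step 1: a general construction.* Put
$$p=\max\{N^{-1/d},(m/N^2)^{1/(d+1)}\},\qquad\beta=\frac a{\ln N}\min\Big\{1,\sqrt{\frac m{Np}}\Big\},$$
where $a>0$ is a small constant. Suppose that we have functions $|F_\omega|\le1$ and hypotheses $h_\omega$ such that, under the point distribution of $P_0$,
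$$\mathbb E|F_\omega|\le Cp,\qquad\mathbb E[F_\omega h_\omega]\ge p/C,\qquad\mathbb E_\omega\langle F_\omega,\phi\rangle^2\le Cp^{d+1}\|\phi\|^2.\tag{13}$$

Take $\psi_\omega(x,y)=\beta yF_\omega(x)$. We may use
$$b=C\beta p,\qquad s^2=C\beta^2p,\qquad\chi=C\beta^2p^{d+1}.$$
The choices of $p$ and $\beta$ make both $ns^2$ and $mn^2\chi$ of order at most $a^2/\ln^2N$.

The log-likelihood ratio of at most $n$ records is at most $\sum_l\psi_\omega(z_l)$. Under $P_\omega$, this sum has mean at most $ns^2$, variance at most $2ns^2$, and terms bounded by $\beta$. For small $a$, Bernstein's inequality permits $\tau=N^{-3}$. Also, $mn^2(\delta+\tau)\le8/N$ and $\sqrt\chi=o(\beta p)$.

By Lemma 7, the expected gain of the protocol in each round is $o(\beta p)$. The gain of $h_\omega$ is at least $\beta p/C$. The expected regret is therefore
$$\Omega(N\beta p)=\Omega\!\left(\frac{\min\{Np,\sqrt{mNp}\}}{\ln N}\right),\tag{14}$$
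and some fixed sequence attains this bound. It is at least a constant times the second term in (a).

*Step 2: halfspaces.* We use ridge functions with vanishing moments, as in [24]. Choose a smooth $G$ supported in $[-1,1]$ such that $G^{(d-1)}(0)<0$ and $F=G^{(d)}$ satisfies $|F|\le1$. Then
$$\int F(s)\operatorname{sign}(s)\,ds=-2G^{(d-1)}(0)>0,\qquad|\hat F(s)|^2\le C|s|^{d-1}.$$

Let $x$ be uniform in the unit ball, and show the protocol its rounding to the grid. Let $\omega=(u,\theta)$, with $u$ uniform on the unit sphere and $\theta$ uniform on $[-1/4,1/4]$. Put
$$F_\omega(x)=F\big((\langle u,x\rangle-\theta)/p\big),$$
and let $h_\omega$ be the sign of $\langle u,\cdot\rangle-\theta$.

The density of $\langle u,x\rangle$ is bounded, and on $[-1/2,1/2]$ it is Lipschitz and bounded away from zero. Rounding changes $h_\omega$ with probability $O(1/N)=o(p)$. These facts give the first two conditions in (13).

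For the third, extend $\phi$ by zero outside the ball. Plancherel's theorem in $\theta$ gives
$$\int_{\mathbb R}\langle F_{u,\theta},\phi\rangle^2\,d\theta\le Cp^2\int_{\mathbb R}|\hat F(ps)|^2|\hat\phi(su)|^2\,ds\le Cp^{d+1}\int_{\mathbb R}|s|^{d-1}|\hat\phi(su)|^2\,ds.$$
Average over $u$, and use polar coordinates and Plancherel's theorem in $\mathbb R^d$. This gives (13) and proves (a).

*Step 3: hyperplanes over a finite field.* For a prime $q$, let $\mathcal X=\mathbb F_q^d\times\mathbb F_q$. For $\omega\in\mathbb F_q^d$, let $h_\omega(x',x'')=1$ exactly when $\langle\omega,x'\rangle=x''$.

The points $(e_l,0)$, where $e_l$ runs over the standard basis, are shattered. Shattering $d+1$ points would give a strictly decreasing chain of $d+2$ nonempty affine subspaces of $\mathbb F_q^d$, which is impossible. The VC dimension is therefore $d$.

Take $x$ and $\omega$ uniform, and put $F_\omega=\mathbf 1[h_\omega=1]-1/q$. The linear forms defining two distinct hyperplanes are independent. The $q^d$ functions $F_\omega$ are thus orthogonal, each with squared norm at most $1/q$.

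If $m\le N^{1-1/d}$, then $p=N^{-1/d}$. Choose $q\in[1/p,2/p]$. Bessel's inequality and $\mathbb E[F_\omega h_\omega]=2(1-1/q)/q$ give (13). Then (14) gives the middle term in (b).

To obtain the last term for any $m\le N$, choose $q\in[N^2,2N^2]$ instead. Under $P_\omega$, draw a uniform label and then a uniform point to which $h_\omega$ gives that label. Thus
$$\psi_\omega(x,1)=qF_\omega(x),\qquad\psi_\omega(x,-1)=-\frac q{q-1}F_\omega(x).$$
These functions are orthogonal with squared norm at most $q$. So (11) holds with $\chi=q^{1-d}\le N^{-2}$.

In each of the first $m$ rounds, Lemma 7 applies with $n=1$, $n'=0$, $\tau=0$ and $b=1$. The expected gain is $o(1)$. The protocol therefore makes at least $m/4$ mistakes in expectation, while $h_\omega$ makes none in any round.

Choose between the two values of $q$ according to which of the last two terms in (b) is larger. The middle term can be larger only when $m\le N^{1-1/d}$. This proves (b). ∎

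Combining Theorems 1–3 gives the result announced in the introduction.

**Corollary 1.** Fix $d\ge2$ and $0<\epsilon\le1$, and let $\delta=N^{-3}$. Under Assumption 1, the largest minimax regret among classes of VC dimension $d$ on at most $(2N^2)^{d+1}$ points is
$$\tilde\Theta\big(\sqrt N+\sqrt m\,N^{\frac12-\frac1{2d}}+m\big)\qquad(1\le m\le N).$$
The class $\mathcal L_{d,N}$ has this minimax regret when $m\le N^{1-1/d}$. Over the whole range $m\le N$, its minimax regret is $\tilde O(\sqrt N)$ if and only if $m=\tilde O(N^{1/d})$.

*Proof.* In all these cases, $\log|\mathcal X|$ and $\log|\mathcal H|$ are $O_d(\log N)$, so Theorem 2 gives the upper bounds. When $m\le N^{1-1/d}$, the term $m$ is dominated by the middle term, and the minimum in Theorem 3(a) is its first argument. If $m=gN^{1/d}$ with $g\ge1$, both arguments of that minimum are at least $g^{1/(d+1)}\sqrt N$. This proves the last assertion. ∎

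The result also describes the benefit of sparsity. For halfspaces with at most $s\ge2$ nonzero weights on the corresponding grid in $\mathbb R^D$, with $s$ fixed, Theorem 2 applies with $d=s$ and an extra factor polynomial in $D$. Theorem 3(a) applies after setting all but $s$ coordinates to zero. Thus the exponent of $N$ is set by the sparsity rather than by the ambient dimension.

## VI. Conclusion

For fixed $d\ge2$, fixed $\epsilon$ and $\delta=N^{-3}$, private communication lets about $N^{1/d}$ data centers learn a linear classifier on a grid at the centralized rate. Beyond that point, no protocol attains this rate. The same threshold governs the hardest classes of VC dimension $d$ on domains of polynomial size.

Several questions remain open. Our upper bound needs $\delta>0$, so the optimal rate under the pure privacy of [1] is undetermined. We have not matched the dependence on $\epsilon$ as it tends to zero, or the exact rate for halfspaces when $m>N^{1-1/d}$. Computational efficiency, adaptive adversaries and message delays are not treated here.
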